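# A Short Proof of Polynomial-Time Multi-Agent Minimal-Capacity Planning with Reloading Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical agents that patrol a set of targets in a consumption Markov decision process in which every target is a reload state. The task is to divide the targets among the agents so that the resource capacity they need is as small as possible. Cubuktepe, Blahoudek, and Topcu showed that this takes polynomial time, with or without prescribed initial states. We give a short proof of their theorem. For a fixed capacity, mutual safe reachability splits the targets into classes, and one representative of each class suffices to decide feasibility. We decide safe reachability directly, by a single loop that deletes reload states. The argument allows cycles of zero consumption and gives an explicit range for a binary search over the capacity. The only result used without proof is that maximum bipartite matchings can be found in polynomial time.

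## I. Introduction

A vehicle on a long monitoring mission must recharge from time to time, and its battery must be large enough for every outcome of its uncertain motion. A team may manage with smaller batteries than a single vehicle, because its members need not travel between distant targets. Consumption Markov decision processes (MDPs) [2] model this situation: actions use up a resource, and designated reload states restore it to full capacity.

Cubuktepe, Blahoudek, and Topcu [1] proved that, when the targets are reload states, the least sufficient capacity and a corresponding division of the targets can be computed in polynomial time. Their proof has three layers. It first computes a minimal capacity for every pair of locations, using strategy synthesis for consumption MDPs as a black box. It then reduces the planning problems to two optimization problems on weighted graphs. Finally, it solves these by deleting edges and recomputing strongly connected components (SCCs). The black box has layers of its own: almost-sure reachability is obtained after solving safety, positive reachability, and Büchi objectives [2], [3].

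*a) Our contribution:* We prove the same theorem, under the same assumption on the targets, with two simplifications.

First, we fix the capacity before doing anything else. Safe almost-sure reachability is then already a transitive relation on the targets, and one lemma describes the tasks that an agent can perform. This replaces the weighted graph, both intermediate optimization problems, and both edge-deletion algorithms.

Second, we replace the black box by a direct argument, which applies the textbook description of almost-sure reachability in finite MDPs. No separate safety or Büchi algorithm is needed.

The proof also settles two details. It covers cycles of zero consumption, which the model of [1] permits but the proofs in [2], [3] exclude. It also supplies the initial capacity for the binary search, which [1] takes as given.

*b) Related work:* The problems and the theorem are due to [1], as are the ideas of concatenating reachability strategies and matching groups of targets to agents. Our classes are the SCCs that appear there, and a binary search over edge costs is suggested there as a speedup.

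Deleting unusable reload states and restarting after a failed attempt are ideas of Blahoudek et al. [2], [3]. Between two reloads, we solve a qualitative quantile query in the sense of Ummels and Baier [4]. That step is a form of their Dijkstra-like algorithm, and we include a short proof. Adding a sink to express reachability also follows [3], and diverting probability to a sink is familiar from Hahn et al. [5]. A capacity bound of the same order as ours is known for two-player recharge games [6].

*c) Organization and outline of the techniques:* Section II fixes the notation, and Section III states the problems and the theorem. Section IV characterizes the feasible capacities through a reachability relation. Section V computes this relation and finishes the proof. Section VI works through an example.

## II. Preliminaries

### A. Consumption Markov Decision Processes

**Definition 1 (Consumption MDP).** A *consumption MDP* $\mathcal M=(S,A,\Delta,\gamma,R)$ has finite sets $S$ of states and $A$ of actions, a probability distribution $\Delta(s,a,\cdot)$ on $S$ and a consumption $\gamma(s,a)\in\{0,1,2,\dots\}$ for each pair $(s,a)$, and a set $R\subseteq S$ of reload states.

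Numbers are encoded in binary. We write $\mathrm{Succ}(s,a)$ for the support of $\Delta(s,a,\cdot)$ and put $\Gamma=\max\{1,\max_{s,a}\gamma(s,a)\}$.

An agent with *capacity* $c$ starts at resource level $c$. Playing $a$ in $s$ lowers the level by $\gamma(s,a)$, and entering a reload state resets it to $c$. A path is *safe* if none of its actions consumes more than the current level.

A *strategy* chooses an action after every finite path, or *history*. It is *safe from $s$* if all paths that it generates from $s$ are safe. It then remains safe with any larger capacity. Every history generated by a strategy has positive probability, so an almost-sure event remains almost sure when conditioned on such a history.

**Definition 2 (Safe reachability).** We write $s\to_c t$ if some strategy is safe from $s$ with capacity $c$ and almost surely visits $t$ after at least one step. We call such a strategy a *witness*.

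As in [1], a witness must remain safe after it has visited $t$. We omit $c$ when it is fixed.

### B. Allocations and Assignments

An *allocation* of a target set $T$ is a partition of $T$ into nonempty *blocks*. Given a set $S_I$ of initial states, an *assignment* gives each block its own state of $S_I$. Agents without a block are idle.

A strategy *patrols* $B\subseteq T$ from $s$ if it is safe from $s$ and almost surely visits every state of $B$ infinitely often. The patrol *allows return* if, after each of its histories, the agent can switch to a safe continuation that almost surely visits $s$ at a later time.

### C. Almost-Sure Reachability in Finite MDPs

Consider a finite MDP without resources and a set $G$ of its states. States without actions are allowed, and a run stops in them. Let $\mathrm{Win}(G)$ be the set of states from which some strategy almost surely reaches $G$, possibly in zero steps. For a set $Y$ of states, a *$Y$-path* is a path on which every action has all of its possible successors in $Y$. The following fact is standard [7, Ch. 10].

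**Lemma 1.** *$\mathrm{Win}(G)$ is the largest set $Y$ such that every state of $Y$ has a $Y$-path to $G$. It is computable in time polynomial in the size of the MDP.*

*Proof.* A winning strategy stays in $\mathrm{Win}(G)$ until it reaches $G$, so it generates a $\mathrm{Win}(G)$-path to $G$. Conversely, let $Y$ have the stated property, and always play the first action of a shortest $Y$-path to $G$. The run stays in $Y$ until it reaches $G$. From any state of $Y$, it reaches $G$ within $|Y|$ steps with probability bounded away from zero. Hence $Y\subseteq\mathrm{Win}(G)$.

To compute the set, start with all states in $Y$ and repeatedly delete those that have no $Y$-path to $G$. ∎

## III. Problem Statement

Both problems come from [1]. Their input includes a consumption MDP $\mathcal M$ and a set of targets $T\subseteq R$.

**Problem 1 (Target allocation).** Given $m$, find the least capacity for which there is an allocation with at most $m$ blocks, each of which can be patrolled from some state. Find such an allocation.

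**Problem 2 (Routing).** Given $S_I\subseteq S$, find the least capacity for which there are an allocation and an assignment such that each block has a patrol from its assigned state that allows return. Find such an allocation and assignment.

A capacity is *feasible* for a problem if the required objects exist with that capacity. Splitting a block preserves feasibility in Problem 1, so requiring exactly $m\le |T|$ blocks gives the same optimum.

**Theorem 1.** *For every consumption MDP and every $T\subseteq R$, Problems 1 and 2 can be solved, or found to have no feasible capacity, in time polynomial in the size of the input. If the optimal capacity exists, it is at most $C=(4|S|+2)\Gamma$.*

## IV. Approach

Fix a capacity $c$. An agent that enters a reload state has level $c$ whatever its past, so it can safely switch to any strategy that is safe from that state. Switching witnesses on arrival gives

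$$
s\to r\ \text{ and }\ r\to t\quad\Longrightarrow\quad s\to t\qquad\text{for } r\in R. \tag{1}
$$

For targets $u$ and $v$, write $u\sim v$ if $u\to v$ and $v\to u$. This relation is symmetric, and it is transitive by (1).

### A. Tasks of a Single Agent

**Lemma 2.** *Let $t\in B\subseteq T$ and $s\in S$. Then $B$ can be patrolled from $s$ if and only if $s\to t$ and $u\sim v$ for all $u,v\in B$, including $u=v$. Such a patrol allows return if and only if $t\to s$.*

*Proof.* A patrol is itself a witness for $s\to t$. For each $u\in B$ it has a history that ends in $u$, and its continuation after that history witnesses $u\to v$ for every $v\in B$. Conversely, follow a witness to $t$ and then go around $B$ in a fixed cyclic order, starting the next witness on each arrival. Every phase starts at level $c$, takes at least one step, and almost surely ends. The result is a patrol.

If a patrol allows return, then returning after a history that ends in $t$ witnesses $t\to s$. Conversely, if $t\to s$, the agent returns by patrolling until its next visit to $t$ and switching to a witness there. ∎

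### B. Solution of Allocation and Routing for a Fixed Capacity

**Theorem 2.** *Let $T\subseteq R$. If $t\not\sim t$ for some $t\in T$, then $c$ is infeasible for both problems. Otherwise $\sim$ is an equivalence relation on $T$. Choose one representative from each class, say $t_1,\dots,t_k$.*

1. *The capacity $c$ is feasible for Problem 1 if and only if $k\le m$.*
2. *It is feasible for Problem 2 if and only if there are distinct $i_1,\dots,i_k\in S_I$ with $i_j\to t_j\to i_j$ for all $j$.*

*In either case, if $c$ is feasible, the classes can serve as the allocation.*

*Proof.* **The conditions are necessary.** By Lemma 2, any two targets in a block of a feasible allocation are related. Thus $\sim$ is reflexive, and $t_1,\dots,t_k$ lie in different blocks. In Problem 1 this gives $k\le m$. In Problem 2, take the state assigned to the block of $t_j$ as $i_j$ and apply Lemma 2.

**The conditions are sufficient.** By Lemma 2, the class of $t_j$ can be patrolled from $t_j$. If $i_j\to t_j\to i_j$, it also has a patrol from $i_j$ that allows return. ∎

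The second condition asks for a matching that covers the representatives in the bipartite graph with edges $\{(t_j,i): i\in S_I,\ i\to t_j\to i\}$. A maximum matching in a bipartite graph can be found in polynomial time [8].

### C. Variants of the Problems

Although Theorem 1 does not need them, the graph problems of [1] can be solved in the same way. They concern a directed graph on $T$, or on $T\cup S_I$ with $S_I$ disjoint from $T$, with arbitrary edge costs. One seeks a spanning subgraph $H$ of least maximum cost such that $H[T]$ has at most $m$ SCCs, or such that these SCCs have distinct partners in $S_I$, each joined to its SCC by an edge in each direction.

Let $G_c$ consist of all edges of cost at most $c$. If some $H\subseteq G_c$ qualifies, so does $G_c$: each SCC of $G_c[T]$ contains an SCC of $H[T]$ and can take its partner. It therefore suffices to test the polynomially many distinct graphs $G_c$.

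If the cost of $(s,t)$ is the least $c$ with $s\to_c t$, then (1) and Theorem 2 also give the reductions of [1]. The optimal capacity is the maximum of the graph optimum and the costs of the loops $(t,t)$, $t\in T$.

## V. Solving the Reachability Problem

It remains to decide whether $s\to_c t$ for given $s$, $t$, and $c$.

### A. Reduction to a Sink

Build a consumption MDP $\mathcal N$ from two copies of $\mathcal M$ and an absorbing reload state $g$ with zero consumption. Both copies keep their consumptions and reload states.

- In the first copy, every transition into $t$ is redirected to the second copy of $t$.
- In the second copy, every action leads to $g$ with probability $1/2$ and otherwise behaves as in $\mathcal M$.

Let $s_0$ be the first copy of $s$. Let $R'$ be the set of reload states of $\mathcal N$, and let $n=2|S|+1$ be its number of states.

The histories of $\mathcal M$ from $s$ correspond bijectively to the histories of $\mathcal N$ from $s_0$ that avoid $g$, with the same levels and consumptions. Hence safe strategies correspond. Moreover, $g$ is reached almost surely if and only if the second copy is entered almost surely. Thus $s\to_c t$ if and only if some strategy of $\mathcal N$ is safe from $s_0$ and almost surely reaches $g$.

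The *unfolding* of $\mathcal N$ is the finite MDP whose states are the *configurations* $(q,\ell)$. Here $q$ is a state of $\mathcal N$ and $0\le\ell\le c$ is the level, with $\ell=c$ if $q\in R'$. Only actions with $\gamma(q,a)\le\ell$ are available. We identify $r\in R'$ with $(r,c)$ and put $W=\mathrm{Win}(\{g\})$ in the unfolding. Then

$$
s\to_c t\quad\Longleftrightarrow\quad (s_0,c)\in W.
$$

The unfolding may be exponentially large, and we never construct it.

### B. Deleting Reload States

For $g\in U\subseteq R'$, let $Y(U)$ be the set of configurations from which some strategy almost surely reaches $U$ with no earlier visit to a reload state. Equivalently, $Y(U)$ is $\mathrm{Win}(U)$ after the actions of all reload states are removed from the unfolding. The paths in the following algorithm are paths of the full unfolding.

> **Algorithm 1: Deciding $s\to_c t$**
>
> 1. Set $U\leftarrow R'$.
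> 2. While some $r\in U$ has no $Y(U)$-path to $g$, delete $r$ from $U$.
> 3. Return whether $(s_0,c)\in Y(U)$.

**Theorem 3.** *Algorithm 1 decides whether $s\to_c t$ and can be implemented in time polynomial in the encoding sizes of $\mathcal M$ and $c$. Its answer is the same for all $c\ge 2n\Gamma=C$.*

*Proof.* **Correctness.** We show that $Y(U)=W$ at termination.

Suppose that $W\cap R'\subseteq U$, as is true initially. A strategy that almost surely reaches $g$ almost surely meets a reload state, and the first one it meets lies in $W$, hence in $U$. Therefore $W\subseteq Y(U)$. By Lemma 1, each $r\in W\cap R'$ has a $W$-path to $g$. This is also a $Y(U)$-path, so $r$ is not deleted. Thus both inclusions hold throughout.

Conversely, every configuration of $Y(U)$ has a $Y(U)$-path to $U$ by Lemma 1. At termination, this path can be extended to $g$. Lemma 1 now gives $Y(U)\subseteq W$.

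**Complexity of computing $Y(U)$.** For $\ell\ge0$, let $Y_\ell$ be the set of states of $\mathcal N$ from which some strategy almost surely reaches $U$ with total consumption at most $\ell$ and no earlier visit to a reload state. Put $Y_\ell=\emptyset$ for $\ell<0$. These sets increase with $\ell$ and do not depend on $c$. A configuration $(q,\ell)$ lies in $Y(U)$ exactly when $q\in Y_\ell$, and a $Y(U)$-path may use the action $a$ at $(q,\ell)$ exactly when

$$
\mathrm{Succ}(q,a)\subseteq Y_{\ell-\gamma(q,a)}. \tag{2}
$$

For $\ell\ge 0$, define an MDP $\mathcal N_\ell$ without resources on the $n$ states of $\mathcal N$. Reload states have no actions. At other states, actions of zero consumption are unchanged, while an action of positive consumption leads straight to $g$ if it satisfies (2) and is removed otherwise. Then

$$
Y_\ell=\mathrm{Win}(U)\ \text{ in }\mathcal N_\ell .
$$

Indeed, the remaining budget stays at $\ell$ until the first action of positive consumption, and the agent can still succeed with that action exactly when (2) holds. By Lemma 1, we can therefore compute $Y_\ell$ from the sets with smaller indices.

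Call $\ell$ a *jump* if $Y_\ell\ne Y_{\ell-1}$. The first jump is $0$, and there are at most $n$ jumps because the sets increase. If $\ell>0$ is a jump, then $\mathcal N_\ell\ne\mathcal N_{\ell-1}$, so

$$
\ell=j+\gamma(q,a)\quad\text{for some earlier jump } j \text{ and some } q,a. \tag{3}
$$

Given the jumps found so far, we find the next one, if any, by testing in increasing order the numbers (3) that exceed the last jump. There are at most $n^2|A|$ of them. We thus obtain all jumps and their sets in polynomial time, and these describe $Y(U)$.

**Complexity of finding paths.** Condition (2) is preserved when $\ell$ increases. Hence a shortest $Y(U)$-path from $r$ to $g$ repeats no reload state, and repeats no state between consecutive reloads, since cutting out such a loop lowers no later level. It therefore has at most $n$ steps between consecutive reloads and at most $n^2$ steps in total.

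For $h=0,\dots,n^2$ and each state $q$, record the highest level, if any, with which a $Y(U)$-path of length $h$ from $r$ ends in $q$. By the same monotonicity, the records for $h$ determine those for $h+1$. This decides the test in line 2 in polynomial time. The algorithm makes at most $n$ deletions.

**Large capacities.** By (3), consecutive jumps differ by at most $\Gamma$, so $Y_\ell$ is constant for $\ell\ge n\Gamma$. With any capacity of at least $2n\Gamma$, a path that has at most $n$ steps between reloads retains at least $n\Gamma$ units after each action. Along such a path, (2) therefore does not depend on the capacity. Neither does the final test $s_0\in Y_c$. So the algorithm behaves identically for all $c\ge2n\Gamma$. ∎

### C. Minimizing the Capacity

*Proof of Theorem 1.* For a given $c$, compute $\to_c$ by Theorem 3. Theorem 2 then decides feasibility in polynomial time and provides the allocation and assignment. Feasibility is monotone in $c$. By the same two theorems, it does not change for $c\ge C$. If $C$ is infeasible, no capacity is feasible. Otherwise, binary search in $\{0,\dots,C\}$ finds the optimum with $O(\log C)$ feasibility tests. ∎

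**Remark 1.** The proof of Theorem 3 also gives witnesses with descriptions of polynomial size. Let $U$ be the final set. From $r\in U$, follow a stored $Y(U)$-path to $g$ for as long as the random outcomes agree with it. Initially, and after any deviation, move to $U$ as follows: at level $\ell$, use the strategy of Lemma 1 for $\mathcal N_j$, where $j$ is the last jump not exceeding $\ell$. This stays in $Y(U)$ and almost surely either reaches $U$ or lowers the level, so it almost surely reaches $U$. Each attempt from $U$ succeeds with probability bounded away from zero.

## VI. Numerical Example

We illustrate Theorem 2 on an instance that can be checked by hand. Let $S=\{u,v,x\}$ and $T=R=\{u,v\}$. The table lists the successors, which are equally likely, with the consumption in brackets. The model has a cycle of zero consumption at $x$.

| State | Action $a$ | Action $b$ |
|---|---|---|
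| $u$ | $x$ [1] | $x$ [1] |
| $v$ | $x$ [2] | $v$ [3] |
| $x$ | $x$ or $u$ [0] | $u$ or $v$ [5] |

The least capacities for $u\to u$, $v\to u$, $v\to v$, and $u\to v$ are $1$, $2$, $3$, and $6$, respectively. With $c=2$, an agent can remain safe from either target, but $v\not\sim v$, so this capacity is infeasible. This is why Definition 2 requires at least one step.

There are two classes for $3\le c\le5$ and one class for $c\ge6$. The optimum of Problem 1 is therefore $3$ for two agents and $6$ for one. For Problem 2 with $S_I=\{x\}$, there must be a single class. Since $x\to_6u\to_6x$, the optimum is $6$.

## VII. Conclusions and Future Work

When the targets are reload states, feasibility of a capacity depends only on safe almost-sure reachability, and this relation can be computed by deleting reload states. These two facts and one binary search prove the theorem of [1], including for models with cycles of zero consumption. We have not optimized the running time or compared implementations.

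A natural next step is an equally short treatment of targets that do not reload. Theorem 3 still applies to them, but (1) can fail because the level on arrival depends on the past.
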